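# Random directions, line search tolerances and the divergence of unsafeguarded SR1 matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tolerant line search of Diniz-Ehrhardt, Martínez and Raydan allows SR1 directions to be replaced, with probability $p$, by random ones. We ask whether the SR1 matrices then converge to the inverse Hessian. We consider smooth strongly convex functions of $n\ge2$ variables, exact gradients, directions drawn uniformly from a cube, a fixed backtracking factor, and tolerances $\eta_k=\eta_0(k+1)^{-a}$ with $a>1$. Suppose that small denominators are not skipped and that the third derivative at the minimizer is not the cube of a linear form. Then, for all $p>0$ and $a\le2$, the iterates converge but the matrices are unbounded, with probability 1. The threshold is exact when $p=1$ and the third derivative is nonsingular: the matrices converge in probability for every $a>1$, and with probability 1 if and only if $a>2$. With the usual skipping rule they converge with probability 1 for all $p>0$ and $a>1$.

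**Keywords:** SR1 updates, random directions, nonmonotone line search, convergence of quasi-Newton matrices.

## 1 Introduction

We study the matrices generated by a symmetric rank one (SR1) method for the problem

$$\text{Minimize } f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $n\ge2$, $f$ has four continuous derivatives, and $L_0I\preceq\nabla^2f(x)\preceq L_1I$ for all $x$, with $L_0>0$.

SR1 matrices may be indefinite, so they are usually combined with trust regions. Diniz-Ehrhardt, Martínez and Raydan [6] took another route. Their line search, which builds on [8, 10], tolerates an increase $\eta_k$ of the function and therefore terminates along any direction. With probability $p$ they replace the SR1 direction by a random one, and this guarantees approximate stationarity. However, the random steps also enter the update. What do they do to the matrices?

One expects them to help. Conn, Gould and Toint [4] proved that SR1 matrices converge to the Hessian if the iterates converge, the steps are uniformly linearly independent, and the denominators satisfy a uniform angle condition at every iteration. Khalfan, Byrd and Schnabel [9] observed that actual steps often lack this independence, and the superlinear results of [3, 9] assume instead that the matrices are bounded. Random directions are the obvious source of independence. Lin, Ye and Zhang [11] obtain local superlinear rates with them, using Hessian-vector products and a correction that fixes the sign of the denominators. Berahas et al. [1] build limited memory matrices from sampled pairs and discard pairs with small denominators. The recent analysis of nonmonotone random direct search in [5] involves no matrices. We know of no result that decides whether ordinary SR1 secant updates along random line search steps recover the Hessian.

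The answer depends on the tolerances and on the rule for skipping updates. Near the solution, a random step has length about $\sqrt{\eta_k}$. After scaling, the denominator is nearly a cubic polynomial in the step, and it falls within $1/t$ of zero with probability about $1/t$. Hence the relevant series is $\sum\sqrt{\eta_k}$, although the line search only requires $\sum\eta_k<\infty$.

In Section 2 we state the algorithm, an exact gradient version of [6, Algorithm 5] with $\eta_k=\eta_0(k+1)^{-a}$. In Section 3 we remove the skipping rule. Under a mild condition on the third derivative, we prove that the matrices are unbounded with probability 1 whenever $p>0$ and $a\le2$. This range contains the exponent $a=1.1$ used in [6]. In Section 4 we show that the threshold is exact for $p=1$ and a nonsingular third derivative, and we find the exponent of the largest errors for $a>2$. In Section 5 we prove that skipping restores convergence for all $p>0$, without assuming independent steps, bounded matrices or finitely many skips.

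**Notation**

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $g=\nabla f$, $g_k=g(x_k)$, $x_*$ for the minimizer, $A=\nabla^2f(x_*)$ and $T=\nabla^3f(x_*)$. The vector $T[u,u]$ is defined by $v^TT[u,u]=T[u,u,v]$. We use two conditions.

**(T1)** The form $T[u,u,u]$ is not the cube of a linear form. In particular, it is not zero.

**(T2)** $T[u,u]\ne0$ for all $u\ne0$. We then call $T$ nonsingular.

Condition (T2) implies (T1). It holds for an open dense set of forms, which includes $\sum u_i^3$.

The symbols $\Pr_k$ and $\mathbb E_k$ denote conditioning on the iterations before $k$. Positive constants $c,C$ may change from line to line. They do not depend on $k$, on the history or, except in Proposition 3 and Section 5, on the skipping parameter $\rho$. We use Lévy's form of the Borel–Cantelli lemma [12, §12.15]: if the conditional probabilities of successive adapted events have a divergent sum, then infinitely many of the events occur, with probability 1.

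## 2 Model algorithm and basic estimates

Let $p\in(0,1]$, $\rho\in[0,1)$, $\tau\in(0,1)$ and an integer $M\ge1$ be given. Let

$$\eta_k=\eta_0(k+1)^{-a},\qquad \eta_0>0,\quad a>1 .$$

Assume that $\beta_k$ is determined by $x_0,\dots,x_k$ and lies in a fixed compact subinterval of $(0,\infty)$. The point $x_0$ and the symmetric matrix $H_0$ are arbitrary.

**Algorithm 1.** (Inverse SR1 update with random directions)

**Step 1.** *Choose the direction.* Independently of the past, with probability $p$ draw $d_k$ uniformly from $[-1,1]^n$. Otherwise set $d_k=-H_kg_k$.

**Step 2.** *Backtracking.* Let $\bar f_k=\max\{f(x_j):\max\{k-M+1,0\}\le j\le k\}$. Let $\alpha_k$ be the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ such that

$$f(x_k+\alpha d_k)\le\bar f_k+\eta_k-\alpha^2\beta_k. \tag{2}$$

Set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.

**Step 3.** *Update.* Set $y_k=g_{k+1}-g_k$ and $q_k=s_k-H_ky_k$. If $|q_k^Ty_k|\le\rho\|q_k\|\|y_k\|$, set $H_{k+1}=H_k$. Otherwise set

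$$H_{k+1}=H_k+\frac{q_kq_k^T}{q_k^Ty_k}.$$

For $\rho=0$, the update is skipped only when it is undefined.

**Remark 1.** Algorithm 5 of [6] uses discrete gradients and backtracks by interpolation. We use exact gradients, a variant mentioned there, with the random directions and fixed backtracking factor of [6, Subsection 2.1]. We omit extrapolation, which is only tried when $\alpha_k=1$. By Proposition 1 below, this happens finitely often.

Define

$$F_k=H_k-A^{-1},\qquad \phi_k=\bar f_k-f(x_*),\qquad \gamma_k=\frac{|q_k^Ty_k|}{\|q_k\|\|y_k\|},$$

with $\gamma_k=1$ if $q_k=0$. By (2), $\phi_{k+1}\le\phi_k+\eta_k$, so $\phi_k\le C$.

The gradient is a diffeomorphism of $\mathbb R^n$. Its inverse $G$ is of class $C^3$, with $G'(0)=A^{-1}$, and $G''(0)$ is the symmetric form

$$S[u,v,w]=-T[A^{-1}u,A^{-1}v,A^{-1}w].$$

Thus (T1) and (T2) pass from $T$ to $S$. Observe that $s_k=G(g_k+y_k)-G(g_k)$.

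Both $x_k$ and $x_{k+1}$ are within $C\sqrt{\phi_k+\eta_k}$ of $x_*$. Hence, for a suitable $C_0$, the number $\sigma_k=C_0\sqrt{\phi_k+\eta_k}$ satisfies

$$\begin{gathered}\|g_k\|,\ \|g_{k+1}\|,\ \|G'(g_k)-A^{-1}\|\le\sigma_k,\\ \|s_k-A^{-1}y_k\|\le\sigma_k\|y_k\|,\qquad \|y_k-As_k\|\le\sigma_k\|s_k\|.\end{gathered} \tag{3}$$

Inequality (2) forces $\alpha_k^2\beta_k\le\phi_k+\eta_k$. For $d_k$ in the cube, its left side is at most $f(x_k)+C\alpha\sigma_k+C\alpha^2$, so every $\alpha\le c\eta_k/\sigma_k$ is acceptable. Therefore, for these directions,

$$c\,\eta_k/\sigma_k\le\alpha_k\le C\sigma_k. \tag{4}$$

**Proposition 1.** *There are integers $m_k=O(\log k)$ such that $\Pr_{k-m_k}(\phi_k\le C\eta_k)\ge1/2$ for large $k$. Moreover, with probability 1, $\phi_k\le C\eta_k\log k$ for all large $k$. In particular, $x_k\to x_*$.*

*Proof.* As in [6, Theorem 2], we use blocks of $M$ good directions. Call $d_k$ good if it is random, $\|d_k\|\ge1/2$ and $g_k^Td_k\le-\|g_k\|\|d_k\|/2$. This has conditional probability at least $c$.

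If $d_k$ is good and $\alpha_k<1$, the rejection of $\alpha=\alpha_k/\tau$ gives

$$\bar f_k-f(x_k)+\alpha\|g_k\|/4\le C\alpha^2 .$$

Since $\|g_k\|^2\ge2L_0(f(x_k)-f(x_*))$, we obtain $\alpha_k^2\ge c\phi_k$. This also holds if $\alpha_k=1$. So $f(x_{k+1})-f(x_*)\le(1-c)\phi_k+\eta_k$. It follows that

$$\phi_{j+M}\le\xi_j\phi_j+M\eta_j,$$

where $\xi_j=1-c$ if $d_j,\dots,d_{j+M-1}$ are all good, and $\xi_j=1$ otherwise. Thus $\mathbb E_j\xi_j\le1-c_0$ for some $c_0\in(0,1)$.

Take $m_k=M\lceil C_1\log k\rceil$, where $(1-c_0)^{C_1\log k}\le k^{-a-2}$. Iterating from $k-m_k$ gives $\mathbb E_{k-m_k}\phi_k\le C\eta_k$, and Markov's inequality proves the first claim. Also, $\phi_k\le C\Xi_k+2m_k\eta_k$ for large $k$, where $\Xi_k$ is the product of the factors $\xi_j$ of these blocks. Since $\Pr(\Xi_k>\eta_k)\le Ck^{-2}$, the second claim follows from the Borel–Cantelli lemma. □

On a quadratic function, an SR1 update lowers the rank of the error. This is the classical reason for finite termination (see [7, 11]). We need a perturbed version. Let $\mu_1(F)\ge\dots\ge\mu_n(F)$ be the singular values of a symmetric matrix $F$, and let $\mu_{n+1}=0$. Given $\sigma>0$, put $\nu_i(F)=\mu_i(F)+\sigma$.

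**Proposition 2.** *Assume that $\|u\|=1$, $\|e\|\le\sigma$, $r=e-Fu$ and $r^Tu\ne0$. Let $\gamma=|r^Tu|/\|r\|$ and $F_+=F+rr^T/(r^Tu)$. Then, for $1\le i\le n$,*

$$\nu_i(F_+)\le2\nu_i(F)/\gamma, \tag{5}$$

$$\nu_i(F_+)\le\nu_i(F)+8\nu_{i+1}(F)/\gamma^2. \tag{6}$$

*If $|r^Tu|\ge\theta\nu_1(F)$ with $\theta>0$, then also*

$$\nu_i(F_+)\le9\nu_{i+1}(F)/\theta^2. \tag{7}$$

*Proof.* Write $\mu_i,\nu_i$ for $\mu_i(F),\nu_i(F)$. Let $N_i$ be spanned by orthonormal eigenvectors corresponding to $\mu_i,\dots,\mu_n$, and let $N_{n+1}=\{0\}$. For $h\in N_i$ we have $|r^Th|\le\nu_i\|h\|$. Hence

$$\|F_+h\|\le(\mu_i+\nu_i/\gamma)\|h\|,$$

and the minimax principle gives (5). Under the hypothesis of (7), $\gamma\ge\theta$, because $\|r\|\le\nu_1$.

Suppose first that $|r^Tu|\ge2\nu_{i+1}$. The projection of $u$ on $N_{i+1}$ contributes at most $\nu_{i+1}$ to $|r^Tu|$. So the distance from $u$ to $N_{i+1}$ is at least $\gamma/2$. A unit vector $h+tu$ with $h\in N_{i+1}$ therefore has $|t|\le2/\gamma$ and $\|h\|\le3/\gamma$. Since $F_+u=e$,

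$$\|F_+(h+tu)\|\le6\nu_{i+1}/\gamma^2+2\sigma/\gamma\le8\nu_{i+1}/\gamma^2 .$$

These vectors span a space of dimension $n-i+1$. Thus $\mu_i(F_+)\le8\nu_{i+1}/\gamma^2$, which gives (6) and (7).

Suppose now that $|r^Tu|<2\nu_{i+1}$. Then $\|F_+-F\|=|r^Tu|/\gamma^2<2\nu_{i+1}/\gamma^2$, which gives (6). Under the hypothesis of (7), $\nu_1<2\nu_{i+1}/\theta$, so (7) follows from (5). □

By (3), Proposition 2 applies to each performed update, for any $\sigma\ge\sigma_k$, with $F=F_k$, $u=y_k/\|y_k\|$, $r=q_k/\|y_k\|$ and $\gamma=\gamma_k$.

**Proposition 3.** *Let $\bar\rho<1$. There exist $K_0,c,\bar\sigma>0$ with the following property. If $\rho\le\bar\rho$, $\sigma_k\le\sigma\le\bar\sigma$ and $\|F_k\|\ge K_0\sigma$, then, with conditional probability at least $c$,*

$$\nu_i(F_{k+1})\le36\,\nu_{i+1}(F_k),\qquad 1\le i\le n. \tag{8}$$

*Proof.* Let $F_kh=\lambda h$, with $\|h\|=1$ and $|\lambda|=\|F_k\|$. Choose $\kappa>0$ such that $(1-3\kappa)/(1+3\kappa)>\max\{\bar\rho,1/2\}$, and put $K_0=1/\kappa$. If $\|u-h\|\le\kappa$, then $\|r+\lambda u\|\le3\kappa|\lambda|$. In that case the update is performed and (7) holds with $\theta=1/2$. By (3), for small $\bar\sigma$, we have $\|u-h\|\le\kappa$ whenever $d_k$ lies in a cone of fixed aperture around $A^{-1}h$. □

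Finally, we expand the update at a scale $\epsilon\le1$ such that $\|g_k\|\le C\epsilon$. Put

$$Q=\frac{G'(g_k)-H_k}{\epsilon},\qquad P(z)=z^TQz+\tfrac12S[z,z,z].$$

If $y_k=\epsilon z$ with $\|z\|\le C$, Taylor's formula gives $q_k=\epsilon^2\hat q(z)$, where

$$\hat q(z)=Qz+\tfrac12S[z,z]+\hat e(z),\qquad \|\hat e(z)\|\le C\epsilon\|z\|^2,\qquad \|\hat e'(z)\|\le C\epsilon. \tag{9}$$

The remainder does not depend on $H_k$. With $D(z)=\hat q(z)^Tz=P(z)+\hat e(z)^Tz$, a performed update satisfies

$$\gamma_k=\frac{|D|}{\|\hat q\|\|z\|},\qquad F_{k+1}=F_k+\epsilon\,\frac{\hat q\hat q^T}{D}. \tag{10}$$

## 3 Divergence without the safeguard

In this section we assume (T1), take $\epsilon=\sqrt{\eta_k}$, and write $Q_k$ for $Q$. We measure the error along the gradient by

$$\chi_k=g_k^TF_kg_k/\|g_k\|^2,$$

with $\chi_k=0$ if $g_k=0$.

We first choose a special direction. Take $h$ with $S[h,h,h]\ne0$, and consider the cubic polynomials

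$$t\mapsto S[u+th,u+th,u+th],\qquad u\in\mathbb R^n .$$

Suppose that none of them has a simple real root. Then each equals $S[h,h,h](t+\ell(u))^3$. The coefficient of $t^2$ shows that $\ell$ is linear, and setting $t=0$ contradicts (T1). So some polynomial has a simple real root, which provides unit vectors $w,v$ and a number $\omega>0$ such that

$$S[w,w,w]=0,\qquad S[w,w]=\omega v,\qquad v^Tw=0. \tag{11}$$

These are fixed from now on.

**Proposition 4.** *For every $K$ there exists $b>0$ such that the following holds for large $k$. If $\phi_k\le K\eta_k$, there is $\lambda_0\in[2b,1/b]$ for which the conditional distribution of $z=y_k/\epsilon$ dominates $b$ times Lebesgue measure on the ball with center $\lambda_0w$ and radius $b$.*

*Proof.* By (4), the step length along a random direction is one of a bounded number of powers of $\tau$, all in $[c\epsilon,C\epsilon]$. For each such $\alpha$, define

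$$\psi_\alpha(d)=\epsilon^{-2}\bigl(f(x_k+\alpha d)+\alpha^2\beta_k-\bar f_k-\eta_k\bigr).$$

The signs of these functions determine $\alpha_k$. On the cube, $\|\nabla\psi_\alpha\|\le C$ and $\nabla^2\psi_\alpha\succeq cI$.

Let $u=A^{-1}w/\|A^{-1}w\|$. A function of one variable with second derivative at least $c$ takes values in $[-h,h]$ on a set of length at most $C\sqrt h$. So, for a small constant $h$, there is $t\in[1/4,1/2]$ with $|\psi_\alpha(tu)|>h$ for all these $\alpha$. Consequently, $\alpha_k$ takes a single value $\alpha$ on a ball of constant radius around $tu$.

The diffeomorphism $d\mapsto(g(x_k+\alpha d)-g_k)/\epsilon$ has a symmetric Jacobian with eigenvalues in $[c,C]$. It maps $tu$ to $\lambda_0w+O(\epsilon)$, where $\lambda_0=\alpha t/(\epsilon\|A^{-1}w\|)\in[c,C]$. A change of variables completes the proof. □

Call the index $k$ *$K$-admissible* if

$$\phi_k\le K\eta_k,\qquad \|F_k\|\le K\sqrt{\eta_k},\qquad |v^Tg_k|\ge\sqrt{\eta_k}/K .$$

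By (3), the first two conditions bound $Q_k$ and $\hat g=g_k/\epsilon$ in terms of $K$.

**Proposition 5.** *For every $K\ge1$ there exist $\kappa(K),c_1,t_1>0$ such that the following holds for large $k$. If $k$ is $K$-admissible and $|w^TQ_kw|\le\kappa(K)$, then*

$$\Pr\nolimits_k\bigl(\chi_{k+1}\le-t\sqrt{\eta_k}\bigr)\ge c_1/t$$

*for all $t\ge t_1$ with $\rho t\le c_1$.*

*Proof.* Constants may depend on $K$. Put $U(z)=\hat q(z)^T\hat g$. By (9) and (11), up to terms $O(\epsilon)$,

$$\begin{aligned}D(\lambda w)&=\lambda^2w^TQ_kw,\\ \partial_vD(\lambda w)&=\lambda\bigl(2v^TQ_kw+\tfrac32\lambda\omega\bigr),\\ U(\lambda w)&=\lambda\bigl(w^TQ_k\hat g+\tfrac12\lambda\omega\,v^T\hat g\bigr).\end{aligned}$$

The two expressions in parentheses are affine in $\lambda$, with slopes bounded away from zero. Choose $\lambda\in[\lambda_0-b/2,\lambda_0+b/2]$ at distance at least $b/4$ from both roots. By (9), there are constants $h,h_1>0$ such that

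$$|U|\ge h,\qquad h\le|\partial_vD|\le C$$

on the cylinder

$$\{\lambda w+z'+\zeta v:\ z'\perp v,\ \|z'\|\le h_1,\ |\zeta|\le h_1\},$$

and this cylinder lies in the ball of Proposition 4.

Now choose $\kappa(K)$ and $h_2\le h_1$ so small that $|D|\le hh_1/2$ on the disk $\zeta=0$, $\|z'\|\le h_2$. Along each segment of the cylinder parallel to $v$ that meets this disk, $D$ is monotone and takes all values in $[-hh_1/2,hh_1/2]$. For $0<\theta\le\min\{hh_1,h\}/4$, the part of the segment where $-2\theta\le D\le-\theta$ has length at least $\theta/C$. By Proposition 4, the union of these parts has conditional probability at least $c\theta$.

On this event $\gamma_k\ge c\theta$, so the update is performed if $\rho<c\theta$. Moreover, $g_{k+1}=\epsilon(\hat g+z)$ and

$$|\hat q^T(\hat g+z)|=|U+D|\ge h/2 .$$

Then (10) gives $\chi_{k+1}\le\epsilon(K-c'/\theta)$ for a constant $c'>0$. It remains to take $\theta=c'/(2t)$ and $t_1\ge K$ large. □

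The next result removes every condition on the current point and matrix.

**Proposition 6.** *There exist $c_2,t_2,\rho_2>0$ such that the following holds for large $k$. If $\rho\le\rho_2$, $t\ge t_2$ and $\rho t\le c_2$, then*

$$\Pr\nolimits_{k-m_k}\bigl(\chi_j\le-t\sqrt{\eta_j}\ \text{ for some } k<j\le k+n+3\bigr)\ge c_2/t .$$

*Proof.* We reach the situation of Proposition 5 in three stages. Each succeeds with conditional probability at least $c$.

*First stage.* By Proposition 1, $\phi_k\le C\eta_k$ with probability at least $1/2$. On this event, $\phi_j\le C\eta_j$ and $\sigma_j\le\sigma:=C\sqrt{\eta_k}$ for $k\le j\le k+n+3$. Apply Proposition 3, with $\bar\rho=1/2$, as long as $\|F_j\|\ge K_0\sigma$. After $n$ consecutive instances of (8), we have $\|F_{k+n}\|\le36^n\sigma$. So, with probability at least $c$, we reach an index $j\le k+n$ with $\|F_j\|\le C\sqrt{\eta_j}$.

*Second stage.* At this index, consider $P(z)\,v^T(\hat g+z)$ on the ball of Proposition 4. Its terms of degree four form the fixed nonzero polynomial $\frac12S[z,z,z]\,v^Tz$. By equivalence of norms, its maximum modulus on the ball is at least $c$. Both factors are bounded and have bounded gradients there. Hence, on a smaller ball of constant radius, $|D|\ge c$ and $|v^T(\hat g+z)|\ge c$. If $z$ falls in this ball, (10) shows that $j+1$ is $K_1$-admissible for a constant $K_1$. We rename this index $j$.

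*Third stage.* If $|w^TQ_jw|\le\kappa(K_1)$, nothing is needed. Otherwise, by (9) and (11), there is a constant $h_0>0$ such that $|D(z)|\ge c$ and $|v^Tz|\le1/(2K_1)$ whenever $\|z-\lambda_0w\|\le h_0$.

Consider the event $\|z-\lambda_0w\|\le h$, where $h\le\min\{h_0,b\}$. For small $\rho_2$ the update is performed, and $j+1$ is $K_2$-admissible, with $K_2$ independent of $h$. The secant equation and Taylor's formula give

$$\bigl(G'(g_{j+1})-H_{j+1}\bigr)y_j=G'(g_{j+1})y_j-s_j=\tfrac12S[y_j,y_j]+O(\eta_j^{3/2}).$$

Multiplying by $y_j^T$ and using $S[w,w,w]=0$, we obtain

$$|w^TQ_{j+1}w|\le C(h+\sqrt{\eta_j}),$$

with $C$ independent of $h$. For a small constant $h$ and large $k$, this is at most $\kappa(K_2)$. By Proposition 4, the event has probability at least $c$.

In either case Proposition 5 now applies, at an index not exceeding $k+n+2$. □

**Theorem 1.** *Assume (T1), and let $p\in(0,1]$ and $a>1$.*

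*(a) If $\rho=0$, then, with probability 1,*

$$\liminf_{k\to\infty}\frac{\chi_k}{k\sqrt{\eta_k}}=-\infty .$$

*(b) There exist $c,\rho_0>0$ such that, for each $\rho\in(0,\rho_0]$, with probability 1,*

$$\liminf_{k\to\infty}\frac{\chi_k}{\sqrt{\eta_k}}\le-\frac c\rho .$$

*Proof.* Put $k_l=\lceil Cl\log l\rceil$. For large $C$, the intervals $[k_l-m_{k_l},\,k_l+n+3]$ are eventually disjoint.

For (a), fix an integer $N$ and apply Proposition 6 at $k_l$ with $t=Nk_l$. Since $\sum_l1/k_l=\infty$, Lévy's lemma shows that the lower limit is at most $-N$ with probability 1. This holds for every $N$. For (b), take $t=c_2/\rho$ in the same argument. □

**Corollary 1.** *Assume (T1), $\rho=0$, $p\in(0,1]$ and $1<a\le2$. With probability 1, $x_k\to x_*$, the sequence $\{H_k\}$ is unbounded, and $g_k^TH_kg_k<0$ infinitely often. If $p<1$, infinitely many of the SR1 directions used by the algorithm are ascent directions.*

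*Proof.* The iterates converge by Proposition 1. Since $k\sqrt{\eta_k}\ge c$ for $k\ge1$, Theorem 1 gives $\liminf\chi_k=-\infty$. Whenever $\chi_k<-1/L_0$, we have $g_k^TH_kg_k<0$. At each such index the SR1 direction is chosen with conditional probability $1-p$, and Lévy's lemma applies. □

**Remark 2.** Condition (T1) cannot be dropped. Let $f(x)=\|x\|^2/2+\varphi([x]_1)$, with $\varphi$ smooth and $|\varphi''|\le1/2$, and take $H_0=I$, $\rho=0$. Only the first diagonal entry of $H_k$ changes. It becomes $[s_k]_1/[y_k]_1$ whenever $[s_k]_1\ne0$. Hence $H_k\to A^{-1}$ with probability 1, for all $a>1$.

## 4 Exactness of the threshold

We now show that the range $a\le2$ in Corollary 1 cannot be enlarged. We use the inequality of Brudnyi and Ganzburg [2]: if $P$ is a polynomial of degree at most three, $B$ is a ball and $E\subset B$ has positive volume, then

$$\sup_B|P|\le\bigl(4n\operatorname{vol}B/\operatorname{vol}E\bigr)^3\sup_E|P|. \tag{12}$$

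**Theorem 2.** *Assume (T2), $p=1$ and $\rho=0$.*

*(a) For all $a>1$ and $\delta>0$, $\Pr(\|F_k\|\le k^{-a/2+\delta})\to1$.*

*(b) If $a>2$, then, with probability 1,*

$$\limsup_{k\to\infty}\frac{\log\|F_k\|}{\log k}=1-\frac a2 .$$

*Proof.* Fix $\delta\in(0,1/2)$ and put $m=n+\lceil8/\delta\rceil$. We consider the iterations $k-m\le j<k$, and take

$$\epsilon=\sigma=\sqrt{\eta_k}\log k$$

in (9) and in the definition of $\nu_i$. The letter $\Lambda$ denotes deterministic quantities bounded by a fixed power of $\log k$.

Call $j$ *regular* if $\sigma_j\le\epsilon/2$. This is decided before iteration $j$. By Proposition 1, with probability 1, all these indices are regular once $k$ is large.

Let $j$ be regular. By (3), $z=y_j/\epsilon$ lies in the unit ball $B$. By (4), $\alpha_j\ge c\epsilon/\log^2k$. Summing the densities $(2\alpha)^{-n}$ over the possible step lengths, and changing variables from $s_j$ to $z$, shows that the conditional density of $z$ is at most $\Lambda$.

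We claim that

$$\Pr\nolimits_j(\gamma_j\le\theta)\le\Lambda\theta\qquad(\epsilon\le\theta<1). \tag{13}$$

By (9), $\hat q=\frac12\nabla P-\frac14S[z,z]+\hat e$. So $\gamma_j\le\theta$ implies $|P(z)|\le\theta\|\nabla P(z)\|+C\theta\|z\|^3$. Hence

$$|P(z)|\le2\theta\|\nabla P(z)\|\qquad\text{or}\qquad|P(z)|\le C\theta\|z\|^3 .$$

In the first case, outside the null set $\{P=0\}$, some coordinate satisfies $|\partial_iP/P|\ge1/(2\sqrt n\,\theta)$. On a line parallel to that axis, $\partial_iP/P=\sum_l(t-t_l)^{-1}$, with at most three complex roots $t_l$. So $t$ is within $6\sqrt n\,\theta$ of a root. By Fubini's theorem, this part of $B$ has volume at most $C\theta$.

In the second case, write $z=tu$, with $\|u\|=1$ and $0<t\le1$. Then

$$\bigl|u^TQu+\tfrac t2S[u,u,u]\bigr|\le C\theta .$$

For fixed $u$, these $t$ form a set of length at most $\min\{1,C\theta/|S[u,u,u]|\}$. By (T2), zero is a regular value of $S[u,u,u]$ on the unit sphere. Thus the set where $|S[u,u,u]|\le h$ has surface measure at most $Ch$. Integrating over $u$ gives a volume at most $C\theta\log(2/\theta)$. Since $\log(2/\theta)\le C\log k$, this proves (13).

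Next, call a regular index $j$ *deficient* if

$$|q_j^Ty_j|/\|y_j\|^2<k^{-\delta}\nu_1(F_j).$$

The left side is at least $\epsilon|D(z)|$, and $\nu_1(F_j)\le\epsilon(\|Q\|+2)$ by (3). Since $\epsilon\le k^{-\delta}$ for large $k$, deficiency implies

$$|P(z)|\le Ck^{-\delta}(1+\|Q\|).$$

The even and odd parts of $P$ show that $\sup_B|P|\ge c(1+\|Q\|)$. Therefore, by (12),

$$\Pr\nolimits_j(j\text{ is deficient})\le\Lambda k^{-\delta/3}\le k^{-\delta/4}. \tag{14}$$

At a regular index that is not deficient, (7) holds with $\theta=k^{-\delta}$.

With probability tending to 1, the last $n$ indices are regular and not deficient. Then $\|F_k\|\le(9k^{2\delta})^n\epsilon$. Since $\delta$ is arbitrarily small, this proves (a).

Now let $a>2$. Put $Y_j=2/\max\{\gamma_j,\epsilon\}$ for regular $j$, and $Y_j=1$ otherwise. Integration of (13) gives $\mathbb E_jY_j\le\Lambda$. We have three bounds:

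1. By (13), some regular $j$ has $\gamma_j\le\epsilon$ with probability at most $\Lambda\epsilon$.
2. By (14), more than $m-n$ indices are deficient with probability at most $2^mk^{-2}$.
3. By Markov's inequality, $\prod_jY_j>k^{1+\delta}$ with probability at most $\Lambda k^{-1-\delta}$.

All three are summable in $k$, the first because $a>2$. So, with probability 1, none of these events occurs for large $k$. We apply (7) at $n$ indices that are not deficient, and (5) at the others. This gives

$$\|F_k\|\le(9k^{2\delta})^n\,k^{1+\delta}\,\epsilon .$$

Letting $\delta$ tend to zero along a sequence, the upper limit in (b) is at most $1-a/2$. The reverse inequality follows from Theorem 1(a), because $\|F_k\|\ge|\chi_k|$. □

Combining Theorem 2 with Corollary 1, we obtain the threshold.

**Corollary 2.** *Assume (T2), $p=1$ and $\rho=0$. Then $H_k\to A^{-1}$ in probability for every $a>1$. The convergence holds with probability 1 if $a>2$, and with probability 0 if $a\le2$.*

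## 5 The safeguarded update

With $\rho>0$, the estimates of [4] allow the error to grow geometrically between independent steps. This is too weak here, since for $p<1$ the gaps between random steps reach a length of order $\log k$. Inequality (6) gives polynomial growth instead.

**Theorem 3.** *Let $\rho\in(0,1)$, $p\in(0,1]$ and $a>1$. With no assumption on $T$, with probability 1,*

$$\|H_k-A^{-1}\|=O\bigl(\sqrt{\eta_k}\,(\log k)^{n^2+1}\bigr).$$

*In particular, $H_k$ is eventually positive definite, and only finitely many SR1 directions are ascent directions.*

*Proof.* Put $\sigma=\sqrt{\eta_k}\log k$. Consider the $m=n\lceil C\log k\rceil$ iterations before $k$, divided into $n$ equal consecutive groups. Call $j$ a *success* if $\sigma_j>\sigma$, or $\|F_j\|<K_0\sigma$, or (8) holds at $j$. By Proposition 3, with $\bar\rho=\rho$, each index is a success with conditional probability at least $c$.

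For large $C$, the probability that some group contains no success is at most $nk^{-2}$. Together with Proposition 1, this shows that, with probability 1 and for large $k$, every group contains a success and $\sigma_j\le\sigma$ throughout.

Every performed update has $\gamma_j>\rho$. Consider any stretch of these iterations. Let $\nu_i^0$ and $\bar\nu_i$ be the initial and largest values of $\nu_i$ on it. By (6),

$$\bar\nu_i\le\nu_i^0+8m\rho^{-2}\,\bar\nu_{i+1},\qquad \bar\nu_{n+1}=\sigma .$$

Since $\nu_{i+1}^0\le\nu_i^0$, downward induction gives $\bar\nu_i\le\Gamma\nu_i^0$, where $\Gamma=(1+8m\rho^{-2})^n$.

If some $\|F_j\|<K_0\sigma$, then $\|F_k\|\le\Gamma(K_0+1)\sigma$. Otherwise (8) holds at least once in each group, and $\|F_k\|\le(36\Gamma)^n\sigma$. Since $\Gamma=O(\log^nk)$, the result follows. □

### 5.1 Discussion

Under (T1) and for small $\rho>0$, Theorems 1(b) and 3 show that the largest errors have exponent $-a/2$. Without the safeguard the exponent is at least $1-a/2$, with equality under the hypotheses of Theorem 2(b). In that case, removing the safeguard multiplies the largest errors by $k^{1+o(1)}$.

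A very small $\rho$ acts late. Take $t=2/(L_0\sqrt{\eta_k})$ in Proposition 6. As long as $k$ is large and $\rho\le c\sqrt{\eta_k}$, an index with $g_j^TH_jg_j<0$ appears within the next $n+3$ iterations with probability at least $c\sqrt{\eta_k}$. For $\rho=10^{-7}$ and $\eta_k=k^{-1.1}$, values suggested in [6], the equality $\sqrt{\eta_k}=\rho$ holds near $k=5\times10^{12}$. We have not estimated the constants, which depend on $n$, so this figure only indicates a scale.

Two cases remain open. For $0<p<1$, $\rho=0$ and $a>2$, we have the lower bound of Theorem 1 but no proof of convergence, because (13) is not available along SR1 directions. We have also not analyzed discrete gradients, whose errors would have to be compared with the lengths of the steps.
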